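\documentclass[final,11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\T}{\mathcal T}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Lip}{{\rm Lip}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}
\title[Functionals of Mixing Processes]{Representation of Weakly Dependent Processes as Functionals of Mixing Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which stationary processes can be written as functionals of strongly mixing processes. For every subexponential rate, we construct a finite-valued process that is $\theta$-weakly dependent at this rate and has no such representation. In particular, there are Kolmogorov automorphisms that are not factors of any strongly mixing process. The threshold is exact: an exponential rate, even along a subsequence, makes a process a functional of an i.i.d.\ sequence. We also give a representation criterion in terms of the law of the process alone. It is necessary and sufficient for representations with rapidly decreasing coefficients, and it applies to associated processes.
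\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $X=(X_t)_{t\in\Z}$ be a strictly stationary real-valued process. Inference about its mean rests on a central limit theorem and on an estimator of
\[
 \sigma^2=\sum_{t\in\Z}\Cov(X_0,X_t),
\]
and both require some assumption on the dependence.

Block estimators of $\sigma^2$ were shown to be consistent by \citet{carlstein} under strong mixing, by \citet{pshao} under $\rho$-mixing, by \citet{psuresh} under association, and by \citet{djl} under weak dependence in the sense of \citet{dl}. \citet{dfsvw} treat functionals of strongly mixing processes and point out that this class contains most standard examples. The class goes back to \citet{ibragimov}, and under the name of near epoch dependence it underlies much of the asymptotic theory of time series. Since its definition refers to an unobserved process, it is not clear how large it is. In this paper we determine when weak dependence forces a process to belong to it, and we show how membership can be read off from the law of $X$.

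For $\sigma$-fields $\mathcal A,\mathcal B$ and a stationary process $Y$, put
\[
 \alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|\Cov(1_A,1_B)|,\qquad
 \alpha_n(Y)=\alpha\big(\sigma(Y_t,t\le0),\sigma(Y_t,t\ge n)\big).
\]
Always $\alpha_n(Y)\le 1/4$, and $Y$ is strongly mixing if $\alpha_n(Y)\to0$. We call $X$ a \emph{functional} of $Y$ if, possibly on an enlarged probability space, $X_t=F((Y_{t+k})_{k\in\Z})$ for all $t$ and some measurable $F$. No continuity of $F$ is assumed.

The weak dependence coefficient $\theta(r)$ \citep{dd,book} is the smallest number such that
\begin{equation}\label{eq:theta}
 |\Cov(f,g(X_{t_1},\ldots,X_{t_v}))|\le v\,\Lip(g)\,\theta(r)
\end{equation}
for all $v\ge1$, all $r\le t_1\le\ldots\le t_v$, all $\sigma(X_t,t\le0)$-measurable $f$ with $|f|\le1$, and all bounded $g$ that are Lipschitz for the $\ell_1$-norm. Some authors require the $t_i$ to be distinct. Our proofs cover both conventions. For bounded processes, the coefficients $\eta$, $\kappa$ and $\lambda$ of \citet{book} are at most constant multiples of $\theta$. We also consider the restricted mixing coefficients
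\[
 \alpha(r,v)=\sup_{t_1,\ldots,t_v\ge r}\alpha\big(\sigma(X_t,t\le0),\sigma(X_{t_1},\ldots,X_{t_v})\big).
\]

Many short-range dependent processes are known not to be strongly mixing themselves; see, e.g., \citet{andrews} and \citet{bt}. It is a different matter to exclude every $Y$ and every $F$. The only obstruction that we know from the literature is that a functional of a strongly mixing process must be a Kolmogorov process. This is of no help here, because $\theta(r)\to0$ implies that the tail $\sigma$-field is trivial. \citet{ornstein73} and \citet{kalikow} exhibited Kolmogorov processes that are not functionals of i.i.d.\ sequences. Their arguments concern the Bernoulli property and do not address strongly mixing $Y$. Our main result is the following.

\begin{theorem}\label{th:main}
There is an integer $q$ with the following property. Let $(a_r)_{r\ge1}$ be positive and nonincreasing with $a_r^{1/r}\to1$, and let $(v_r)_{r\ge1}$ be any sequence of positive integers. Then there is a stationary process $X$ with values in $\{1,\ldots,q\}$ such that:
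\begin{itemize}
\item[(a)] $\theta(r)=O(a_r)$ and $\alpha(r,v_r)=O(a_r)$, both for $X$ and for its time reversal.
\item[(b)] Whenever $(X_t,Y_t)_{t\in\Z}$ is stationary,
\[
 \alpha_n(Y)\ge \tfrac14-10\,P(X_0\ne Y_0)\qquad\mbox{for all } n\ge1.
\]
\item[(c)] Whenever $X$ is a functional of a stationary process $Y$, we have $\alpha_n(Y)=1/4$ for all $n\ge1$.
\end{itemize}
\end{theorem}

Thus a bounded process can be weakly dependent at the rate $\exp(-r/\log r)$, say, and still not be a functional of any strongly mixing process. In the language of ergodic theory, there is a Kolmogorov automorphism of finite entropy such that neither it nor any extension of it has a strongly mixing generator. The restriction on the rate cannot be weakened.

\begin{theorem}\label{th:threshold}
For a positive nonincreasing sequence $(a_r)_{r\ge1}$ the following statements are equivalent.
\begin{itemize}
\item[(i)] Every stationary real-valued process with $\theta(r)=O(a_r)$ is a functional of a strongly mixing process.
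\item[(ii)] Every such process is a functional of an i.i.d.\ sequence.
\item[(iii)] $\liminf_{r\to\infty}a_r^{1/r}<1$.
\end{itemize}
\end{theorem}

Statistical applications need rates for $\alpha_n(Y)$ and for the approximation coefficients
\[
 \nu_k=\|X_0-E(X_0\mid Y_{-k},\ldots,Y_k)\|_2 .
\]
By Theorem~\ref{th:main}, the coefficients $\theta(r)$ cannot decide whether such a representation exists. The appropriate test is to observe $X$ through noise that fades with the distance from the origin. Let $\eps=(\eps_k)_{k\ge1}$ be positive and nonincreasing with $\eps_k\to0$, let $(G_t)$ be i.i.d.\ standard normal and independent of $X$, and define
\[
 \alpha_n^{\eps}=\alpha\big(\sigma(X_t+\eps_{|t|}G_t,\ t\le-n),\ \sigma(X_t+\eps_{|t|}G_t,\ t\ge n)\big).
\]

\begin{theorem}\label{th:criterion}
Let $X$ be stationary with $EX_0^2<\infty$, and let $\eps$ be as above.
\begin{itemize}
\item[(a)] $X$ is a functional of a stationary real-valued process $Y$ with
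\[
 \nu_k\le\eps_k,\qquad \alpha_{2n}(Y)\le\alpha_n^\eps+2^{-n}\qquad(k,n\ge1).
\]
\item[(b)] Conversely, every representation of $X$ as a functional of a stationary process $Y$ satisfies
\[
 \alpha_n^\eps\le\alpha_n(Y)+2\Big(\sum_{k\ge n}\nu_{[k/2]}^2\,\eps_k^{-2}\Big)^{1/2}.
\]
\end{itemize}
In particular, $X$ has a representation in which $\nu_k$ and $\alpha_k(Y)$ decrease faster than every power if and only if, for some $\eps$, both $\eps_k$ and $\alpha_k^\eps$ do so. The same holds for exponential decrease.
\end{theorem}

Several ideas in the proofs are borrowed. Keeping names apart through infinitely many stages, with summable losses, is the scheme of \citet{ornstein73}. The distance property of a single stage is modelled on the tree codes of \citet{schulman}, and the argument that excludes short cycles in $SL_2(\FF_p)$ is due to \citet{margulis}. Theorem~\ref{th:threshold} rests on the weak Pinsker theorem of \citet{austin}. In Theorem~\ref{th:criterion}(a) we store information at distant sites, as \citet{ow} do, and conceal it by inner products, as in \citet{cg} and \citet{ddv}. Smoothing arguments like that for part (b) are classical; see \citet{gorodetskii} and, more recently, \citet{heinrichs}.

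\section{Applications}

\paragraph{Associated processes} In contrast to weak dependence, association yields a representation already at polynomial rates.

\begin{corollary}\label{cor}
Let $X$ be stationary, associated and square integrable, and put $c_k=\Cov(X_0,X_k)$. If $\sum_k kc_k<\infty$, then $X$ is a functional of a strongly mixing process $Y$. If $c_k=O(k^{-a})$ and $0<b<(a-2)/2$, one can achieve $\nu_k\le k^{-b}$ and $\alpha_n(Y)=O(n^{2+2b-a})$.
\end{corollary}

\begin{proof}
Consider an event that depends on finitely many of the variables $X_t+\eps_{|t|}G_t$. Its conditional probability given $X$ is Lipschitz in $X_t$ with constant at most $1/\eps_{|t|}$. Hence Lemma~\ref{lem:assoc} gives
\[
 \alpha_n^\eps\le\sum_{i,j\ge n}\frac{c_{i+j}}{\eps_i\eps_j}\le\sum_{k\ge2n}k\,c_k\,\eps_k^{-2}.
\]
Apply Theorem~\ref{th:criterion}(a), with $\eps_k\to0$ sufficiently slowly in the first case and with $\eps_k=k^{-b}$ in the second.
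\end{proof}

\paragraph{Variance estimation} We can now compare the settings listed in the introduction. By Corollary~\ref{cor}, an associated process with $E|X_0|^{2+\delta}<\infty$ and $a>4+(2+\delta)^2/\delta$ satisfies the hypotheses of Theorem 1.1 of \citet{dfsvw}. By Theorem~\ref{th:main}, no subexponential rate of weak dependence implies those hypotheses. This remains so however far the conditions on the mixing and approximation coefficients are relaxed.

\paragraph{Scope} Theorem~\ref{th:criterion} is an equivalence for rapid and for exponential decrease. At a fixed polynomial rate there is a loss in the exponents between (a) and (b), and we do not obtain a criterion free of rates. We also leave open whether $\sum_kc_k<\infty$ suffices in Corollary~\ref{cor}.

\section{Proofs}

The process of Theorem~\ref{th:main} is a composition of infinitely many stages. Each stage encrypts a slowly varying signal by means of a random walk on a large finite group. The walk mixes at a rate that does not depend on the size of the group, whereas the number of observations needed to learn anything about the signal grows with this size. From an entire half-line, however, the signal can be recovered, even if a positive fraction of the observations is wrong. We first treat a single stage.

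Put $\delta_k=2^{-k-2}$, $q_k=2^{160/\delta_k}$, $\Sigma_k=\{1,\ldots,q_k\}$ and $q=q_1$. Let $\tau_1=1$. Given $\tau_k$, we set $\tau_{k+1}=n_k^2$, where the integer $n_k$ is so large that
\begin{equation}\label{eq:n1}
 n_k\ge4\tau_k/\delta_k,\qquad \sum_{n\ge n_k}2^{-25n/\tau_k}\le2^{-k-2},
\end{equation}
and such that, for all $n\ge n_k$,
\begin{equation}\label{eq:n2}
 (\tau_k+1)\,6^{2n/\tau_k+1}\,(\tau_{k+1}+1)\,(2q_{k+1})^{2n/\tau_{k+1}+2}\le2^{6n/\tau_k}.
\end{equation}
The latter is possible because $6^2<2^6$.

For a prime $p$, let $\mathbb G=SL_2(\FF_p)$ and
\[
 \mathsf A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
 \mathsf B=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad
 \mathsf S=\{\mathsf A,\mathsf A^2,\mathsf{AB}\}.
\]
Let $(\zeta_j)_{j\in\Z}$ be the stationary random walk on $\mathbb G$ whose steps are right multiplications by independent uniform elements of $\mathsf S$. Over the integers, a product of $j\ge1$ elements of $\mathsf S$ has its upper right entry in $[1,3^j]$. Therefore
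\begin{equation}\label{eq:girth}
 \mbox{no walk returns to its starting point after $j\geq 1$ steps if } 3^j<p .
\end{equation}
Writing $R_s\varphi(x)=\varphi(xs)$, the transition operator is $R_{\mathsf A}({\rm Id}+R_{\mathsf A}+R_{\mathsf B})/3$. For $\varphi$ with mean zero and $\|\varphi\|_2=1$, we have
\[
 \|\varphi+R_{\mathsf A}\varphi+R_{\mathsf B}\varphi\|_2^2\le9-\|\varphi-R_{\mathsf A}\varphi\|_2^2-\|\varphi-R_{\mathsf B}\varphi\|_2^2 .
\]
By Lemma~\ref{lem:selberg} and the Markov property, there is thus a $\lambda<1$, not depending on $p$, with
\begin{equation}\label{eq:gap}
 \alpha_j(\zeta)\le\lambda^j .
\end{equation}

We use the following terms.
\begin{itemize}
\item A \emph{$k$-clock} is a set $\T\subset\Z$, unbounded in both directions, whose consecutive points, called ticks, differ by $\tau_k$ or $\tau_k+1$. We write $t^-$ for the last tick $\le t$. The intervals on which $t^-$ is constant are called cells.
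\item A \emph{$k$-signal} is a sequence in $\Sigma_k^\Z$ that is constant on the cells of some $k$-clock.
\item A \emph{$k$-path} $(\T,\xi)$ consists of a $k$-clock and a sequence $\xi\in\mathbb G^\Z$ that is constant on its cells and satisfies $\xi_t\in\xi_{t-1}\mathsf S$ for $t\in\T$.
\item The \emph{random $k$-path} has as its clock a stationary renewal process, independent of $\zeta$, in which both spacings are equally likely. On the $j$-th cell, counted from the cell containing $0$, we put $\xi_t=\zeta_j$. This defines a stationary process.
\end{itemize}
An \emph{input} $(\T,\xi,u)$ of stage $k$ consists of a $k$-path and a $(k+1)$-signal $u$. Given a map $h:\mathbb G\times\Sigma_{k+1}\to\Sigma_k$, the \emph{output} is the $k$-signal
\begin{equation}\label{eq:stage}
 w_t=h(z_t),\qquad\mbox{where } z_t=(\xi_t,u_{t^-}).
\end{equation}
Quantities belonging to a second input are marked by a prime. Two inputs have a \emph{coincidence} at $t$ if $z_t\ne z_t'$ but $w_t=w_t'$. Finally, let
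\[
 I_n^-=\{-n+1,\ldots,0\},\qquad I_n^+=\{0,\ldots,n-1\}.
\]

\begin{proposition}\label{prop}
Let $k,\ell\ge1$ and $\gamma>0$. There are a prime $p$, an integer $N\ge n_k$ and a map $h$ with the following properties.
\begin{itemize}
\item[(i)] The joint law of the functions $h(\zeta_1,\cdot),\ldots,h(\zeta_\ell,\cdot)$ is within total variation distance $\gamma$ of the law of $\ell$ independent uniformly distributed functions from $\Sigma_{k+1}$ to $\Sigma_k$.
\item[(ii)] Any two inputs have at most $\delta_kn$ coincidences in any interval of length $n\ge N$.
\item[(iii)] Call a $k$-path $(\T,\xi)$ bad if, for some $n_k\le n<N$ and some choice of the sign, there are inputs $(\T,\xi,u)$ and $(\T',\xi',u')$ with $\xi'_{\pm n}=\xi_{\pm n}$ and more than $\delta_kn$ coincidences in $I_n^\pm$. The random $k$-path is bad with probability at most $2^{-k}$.
\end{itemize}
\end{proposition}

\begin{proof}
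Let $M$ be a large integer, let $N=\tau_kM$, and let $p$ be a prime between $3^{2M+2}$ and $2\cdot3^{2M+2}$. Then $|\mathbb G|\le p^3\le2^{10M}$. We choose the values of $h$ independently and uniformly at random. We show that (i) and (ii) hold with probability tending to one as $M\to\infty$, and that (iii) holds with probability at least $1/2$.

Let $\omega$ be an $\ell$-tuple of functions, and let $\pi_h(\omega)$ be the probability, given $h$, that the functions in (i) equal $\omega$. For large $M$ the points $\zeta_1,\ldots,\zeta_\ell$ are distinct by (\ref{eq:girth}), so $E\pi_h(\omega)$ is the uniform probability. The variance of $\pi_h(\omega)$ is at most the probability that two independent copies of $\{\zeta_1,\ldots,\zeta_\ell\}$ intersect, hence at most $\ell^2/|\mathbb G|$. The number of tuples $\omega$ does not depend on $M$, so Chebyshev's inequality settles (i).

Now let $I$ be an interval of length $n\in[n_k,2N]$, put $L=n/\tau_k$, and fix two inputs. The ticks of $\T$ and $\T'$ cut $I$ into at most $2L+3\le3L$ pieces, on each of which $z$ and $z'$ are constant. Suppose that there are more than $\delta_kn$ coincidences in $I$. Then they form a union of pieces that meets at least $\delta_kn/(\tau_k+1)\ge\delta_kL/2$ cells of $\T$.

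Fix a union of pieces that meets so many cells and on which $z\ne z'$. Consider the graph whose edges are the pairs $\{z_t,z_t'\}$ with $t$ in this union. It has no loops and no isolated vertices. By (\ref{eq:girth}), $z$ takes different values on different cells meeting $I$, so the graph has at least $\delta_kL/2$ vertices. It therefore contains a forest with at least $\delta_kL/4$ edges. The probability that $h$ agrees at the two ends of every edge is at most $q_k^{-\delta_kL/4}=2^{-40L}$. Summing over the unions of pieces, we obtain
\begin{equation}\label{eq:pair}
 P(\mbox{more than $\delta_kn$ coincidences in } I)\le2^{-37L}.
\end{equation}

Next we count inputs. Let $J$ be an interval of length $2n$ with $I$ in its middle. The restriction of an input to $J$ determines $z$ on $I$. Once $\xi$ is given at one point of $J$, there are at most $(\tau_k+1)2^{2L+1}$ choices for the clock, $3^{2L+1}$ for the steps, and $(\tau_{k+1}+1)(2q_{k+1})^{2n/\tau_{k+1}+2}$ for the signal. By (\ref{eq:n2}), this makes at most $2^{6L}$ restrictions.

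If $N\le n\le2N$, then $L\ge M$, and there are at most $|\mathbb G|^22^{12L}\le2^{32L}$ pairs of restrictions. The position of $I$ is irrelevant, since the set of inputs is shift invariant. By (\ref{eq:pair}), the bound in (ii) fails for some such $n$ with probability at most $(N+1)2^{-5M}\to0$. Every longer interval can be split into intervals with lengths in $[N,2N]$.

In (iii) the path $(\T,\xi)$ is given, and it prescribes $\xi'$ at one point of $J$. So there are at most $2^{12L}$ pairs of restrictions. By (\ref{eq:pair}) and (\ref{eq:n1}), any given path is bad with probability at most $2\sum_{n\ge n_k}2^{-25n/\tau_k}\le2^{-k-1}$. Fubini's theorem and Markov's inequality finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Replacing $a_r$ by $\min(a_r,1/r)$ and enlarging $v_r$, we may assume that $a_r\to0$, that $(v_r)$ is nondecreasing, and that $v_r\ge1/a_r$.

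\medskip\noindent\emph{Step 1: Construction.} Put $T_k=\tau_1+\ldots+\tau_k$. For each $k$ we take $p_k,N_k,h_k$ from Proposition~\ref{prop}, with $\ell=\ell_k+T_k$ and $\gamma=\gamma_k$. The numbers $\ell_k$ and $\gamma_k$ will be specified in Step 3. Let $\Pi_1,\Pi_2,\ldots$ be independent, where $\Pi_k$ is a random $k$-path.

For fixed $K$, let $W^{(k)}\equiv1$ for $k>K$. For $k=K,\ldots,1$, let $W^{(k)}$ be the output of stage $k$ for the input $(\Pi_k,W^{(k+1)})$. The law of $(\Pi_k,W^{(k)})_{k\ge1}$ is a shift invariant measure on a countable product of finite sets. We pass to a subsequential weak limit as $K\to\infty$. The relation (\ref{eq:stage}) involves finitely many coordinates, and independence is preserved by weak limits. So in the limit, for every $k$,
\begin{itemize}
\item $W^{(k)}$ is the output of stage $k$ for the input $(\Pi_k,W^{(k+1)})$, and
\item $\Pi_1,\ldots,\Pi_k,W^{(k+1)}$ are independent.
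\end{itemize}
We define $X=W^{(1)}$.

\medskip\noindent\emph{Step 2: Two conditional estimates.} Describe $\Pi_k$ at time $t$ by the pair $(t-t^-,\xi_t)$, and let $A$ and $B$ be events determined by the times $t\le0$ and $t\ge s$, respectively. Given the clock, their covariance is at most $\lambda^{[s/(\tau_k+1)]}$ in absolute value, by (\ref{eq:gap}). Their conditional probabilities are functions of $(t-t^-)_{t\le0}$ and of $(t-t^-)_{t\ge s}$, because $\zeta$ is stationary. The process $(t-t^-)$ is an irreducible aperiodic finite Markov chain. Hence $\alpha_s(\Pi_k)$ has an exponential bound that depends on $\tau_k$ only.

The variable $X_t$ is a function of $W^{(k+1)}$ and of $\Pi_1,\ldots,\Pi_k$ at the times $t-T_k,\ldots,t$. Let $E_k$ denote conditional expectation given the entire process $W^{(k+1)}$. By Lemma~\ref{lem:alpha},
\begin{equation}\label{eq:condmix}
 |E_k(fg)-E_kf\,E_kg|\le\Gamma_k(s):=C_ke^{-d_ks}
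\end{equation}
for all functions $f$ of $(X_i)_{i\le t}$ and $g$ of $(X_i)_{i\ge t+s}$ that are bounded by $1$. Here $C_k$ and $d_k>0$ depend on $\tau_1,\ldots,\tau_k$, but not on the primes $p_j$ or the maps $h_j$.

Next consider a block of at most $\ell_k$ consecutive variables $X_t$. Condition on $W^{(k+1)}$, on $\Pi_1,\ldots,\Pi_{k-1}$ and on the clock of $\Pi_k$. The block is then a function of the values of $W^{(k)}$ on at most $\ell_k+T_k$ consecutive cells. Neither this function nor these cells depend on $W^{(k+1)}$. The value on cell $j$ is $h_k(\zeta_j,\cdot)$ evaluated at one given point. By Proposition~\ref{prop}(i), the joint law of these values is within $\gamma_k$ of the uniform law. Integrating out everything except $W^{(k+1)}$, we find a nonrandom probability vector $\pi$ such that
\begin{equation}\label{eq:hide}
 \sum_x|E_k\chi_x-\pi(x)|\le2\gamma_k,
\end{equation}
where $\chi_x$ is the indicator that the block equals $x$.

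\medskip\noindent\emph{Step 3: Proof of {\rm (a)}.} Since $a_r^{1/r}\to1$, there are $r_1<r_2<\ldots$ such that $\Gamma_k(r)\le a_r$ for $r\ge r_k$. For each $r$ with $r_k\le r<r_{k+1}$, choose integers $r=R_0<R_1<\ldots<R_{v_r+1}$ with
\[
 a_{R_1}\le a_r/2,\qquad q^{R_j}\,\Gamma_k(R_{j+1}-R_j)\le a_r\quad(0\le j\le v_r).
\]
Let $\ell_k$ be the largest integer so chosen for $r_k\le r<r_{k+1}$, and let $\gamma_k=a_{r_{k+1}}$. This is not circular, because the functions $\Gamma_k$ do not depend on the choices made in Step 1.

Fix $r_k\le r<r_{k+1}$, and let $f$ be a function of $(X_t)_{t\le0}$ with $|f|\le1$. Let $g$ be a function of $(X_t)_{t\ge r}$ with $|g|\le1$, and suppose that for some $j\le v_r$ it does not depend on the coordinates in $[R_j,R_{j+1})$. Write $g=\sum_x\chi_xg_x$, where $x$ runs through the values of $(X_t)_{r\le t<R_j}$ and $g_x$ is a function of $(X_t)_{t\ge R_{j+1}}$. Put $\bar g=\sum_x\pi(x)g_x$, and consider the five quantities
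\begin{gather*}
 E_k(fg),\qquad \sum_xE_k(f\chi_x)\,E_kg_x,\qquad E_kf\sum_xE_k\chi_x\,E_kg_x,\\
 E_kf\,E_k\bar g,\qquad E_k(f\bar g).
\end{gather*}
The first two differ by at most $q^{R_j}\Gamma_k(R_{j+1}-R_j)\le a_r$, by (\ref{eq:condmix}). The second and third differ by at most $a_r$, by (\ref{eq:condmix}) applied to $f$ and $\sum_x\chi_xE_kg_x$, the coefficients $E_kg_x$ being constants under the conditioning. The next difference is at most $2a_r$ by (\ref{eq:hide}), and the last is at most $a_r$ by (\ref{eq:condmix}). The same bounds hold with $1$ in place of $f$. Writing $\Delta(g)=\sup_f|\Cov(f,g)|$, we conclude that
\begin{equation}\label{eq:elim}
 \Delta(g)\le10a_r+\Delta(\bar g)\le10a_r+\max_x\Delta(g_x).
\end{equation}

Let $g$ be any function of at most $v_r$ variables $X_t$, $t\ge r$, with $|g|\le1$. One of the $v_r+1$ intervals $[R_j,R_{j+1})$ contains none of these times, so (\ref{eq:elim}) applies. Each $g_x$ is a function of the same kind, with $r$ replaced by $r'=R_{j+1}$, and $a_{r'}\le a_r/2$. After finitely many repetitions the function is constant. Hence $\Delta(g)\le20a_r$, which bounds $\alpha(r,v_r)$.

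Now let $g$ be as in (\ref{eq:theta}), with $v\,\Lip(g)=1$. Its Lipschitz constants $L_t$ with respect to the distinct coordinates $X_t$ satisfy $\sum_tL_t\le1$. After subtracting a constant, we have $|g|\le q$ on $\Sigma_1$-valued arguments. On one of the intervals $[R_j,R_{j+1})$ the sum of the $L_t$ is at most $1/v_r\le a_r$. Setting these coordinates equal to $1$ changes $g$ by at most $qa_r$, and hence $\Delta(g)$ by at most $2qa_r$. By (\ref{eq:elim}),
\[
 \Delta(g)\le12qa_r+\Delta(g'),
\]
where $g'$ arises from $g$ by fixing all coordinates before $R_{j+1}$. The function $g'$ again satisfies $|g'|\le q$ and $\sum_tL_t\le1$. Iterating as before, we obtain $\theta(r)\le24qa_r$ for $r\ge r_1$.

We have used only (\ref{eq:condmix}) and (\ref{eq:hide}), which are symmetric in time. So the same bounds hold for the reversed process.

\medskip\noindent\emph{Step 4: Different signals give different outputs.} For two sequences, let $D_n(x,x')$ be the proportion of times $t\in I_n^-$ with $x_t\ne x_t'$. Consider two inputs of stage $k$ with $D_n(u,u')\ge\rho$ for some $n\ge n_k$. Assume that $n\ge N_k$ or that $(\T,\xi)$ is not bad. We claim that
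\begin{equation}\label{eq:sep}
 D_{n'}(w,w')\ge\rho-2\delta_k\qquad\mbox{for some } n'\ge n .
\end{equation}

We can have $u_{t^-}\ne u_t$ only if the clock of $u$ ticks in $(t-\tau_k,t]$. This concerns at most $\tau_k(2n/\tau_{k+1}+1)\le2\tau_kn/n_k\le\delta_kn/2$ points of $I_n^-$. The same holds for the second input. Hence $D_n(z,z')\ge\rho-\delta_k$. Let $n'\ge n$ be the least integer such that $n'\ge N_k$ or $\xi_{-n'}=\xi'_{-n'}$. On $I_{n'}^-\setminus I_n^-$ we have $\xi_t\ne\xi_t'$, and therefore $D_{n'}(z,z')\ge\rho-\delta_k$. There are at most $\delta_kn'$ coincidences in $I_{n'}^-$, either by Proposition~\ref{prop}(ii) or because the path is not bad. This proves (\ref{eq:sep}). The argument works equally for the intervals $I_n^+$, with $\xi_{n'}$ in place of $\xi_{-n'}$.

\medskip\noindent\emph{Step 5: Proof of {\rm (b)} and {\rm (c)}.} Let $(X,Y)$ be stationary and $\epsilon=P(X_0\ne Y_0)$. We take $Y$ and the variables of Step 1 to be conditionally independent given $X$. Then all these processes are jointly stationary.

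Fix $K$ and write $W=W^{(K+1)}$. For $s\in\Sigma_{K+1}$, let $\mathcal C_s\subset\Sigma_1^\Z$ be the set of all final outputs of the stages $K,\ldots,1$, where the paths are arbitrary and the initial $(K+1)$-signal equals $s$ throughout $I_{n_K}^-$. This set is compact. Consequently
\[
 A_s=\{\mbox{there is an $x\in\mathcal C_s$ with } D_n(x,Y)\le1/5\mbox{ for all } n\ge1\}
\]
is an event in $\sigma(Y_t,t\le0)$. Let $\Omega_K$ be the event that
\begin{itemize}
\item[(1)] $D_n(X,Y)\le1/5$ for all $n\ge1$,
\item[(2)] $W$ is constant on $I_{n_K}^-$, and
\item[(3)] no path $\Pi_k$ with $N_k>n_K$ is bad.
\end{itemize}
Condition (1) fails with probability at most $5\epsilon$, by Lemma~\ref{lem:max}. Condition (2) fails with probability at most $n_K/\tau_{K+1}=1/n_K$. Condition (3) fails with probability at most $\sum_{k:N_k>n_K}2^{-k}$. Since $n_K\to\infty$, we get $P(\Omega_K^c)\le5\epsilon+o(1)$ as $K\to\infty$.

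On $\Omega_K$, the event $A_s$ occurs for $s=W_0$, as we may take $x=X$. Let $s\ne W_0$ and $x\in\mathcal C_s$. The initial signal of $x$ differs from $W$ throughout $I_{n_K}^-$. We apply (\ref{eq:sep}) for $k=K,\ldots,1$, with $(\Pi_k,W^{(k+1)})$ as the first input. This is permitted by (3), since all intervals that occur have length at least $n_K$. We obtain an $n$ with
\[
 D_n(X,x)\ge1-2\sum_{k\ge1}\delta_k=\tfrac12 .
\]
By (1), $D_n(x,Y)\ge3/10$. So on $\Omega_K$ the event $A_s$ occurs if and only if $s=W_0$.

Let $H$ be one half of $\Sigma_{K+1}$ and $A=\bigcup_{s\in H}A_s$. We have shown that
\[
 P(A\,\triangle\,\{W_0\in H\})\le5\epsilon+o(1).
\]
Fix $n\geq 1$. The same argument on the right half-line, followed by a shift, gives an event $B\in\sigma(Y_t,t\ge n)$ with $P(B\,\triangle\,\{W_n\in H\})\le5\epsilon+o(1)$. Moreover, $P(W_0\ne W_n)\le n/\tau_{K+1}\to0$, and $|P(W_0\in H)-1/2|\le\gamma_{K+1}\to0$ by Proposition~\ref{prop}(i). Changing one of two events on a set of probability $c$ changes the covariance of their indicators by at most $c$. Therefore
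\[
 \alpha_n(Y)\ge\Cov(1_A,1_B)\ge\tfrac14-10\epsilon-o(1),
\]
and (b) follows as $K\to\infty$.

Finally, let $X$ be a functional of $Y$, and let $\epsilon>0$. There are $m$ and $F_m$ such that $Y_t'=F_m(Y_{t-m},\ldots,Y_{t+m})$ satisfies $P(X_0\ne Y_0')\le\epsilon$. By (b), $\alpha_n(Y)\ge\alpha_{n+2m}(Y')\ge1/4-10\epsilon$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Clearly (ii) implies (i). If (iii) fails, then $a_r^{1/r}\to1$, and (i) fails by Theorem~\ref{th:main}. It remains to derive (ii) from (iii).

Suppose that $\theta(r)\le e^{-cr}$ for some $c>0$ and all $r$ in an infinite set $\mathcal R$. Since $\theta$ is nonincreasing, it tends to zero, and $X$ is ergodic. Let $V$ be a finite-valued functional of $X$, and let $0<\epsilon<1$. By Lemma~\ref{lem:ornstein}, it suffices to find a B-process $\tilde V$ with $\bar d(V,\tilde V)\le5\epsilon$.

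Put $b=c\epsilon/2$. Lemma~\ref{lem:austin} gives independent finite-valued functionals $U$ and $S$ of $V$ such that $U$ is i.i.d., $S$ has entropy rate less than $b$, and $V$ is a functional of $(U,S)$. Choose $m$ and a map $\Psi$ into the alphabet of $V$ with
\[
 P\big(V_0\ne\Psi((U_i,S_i)_{|i|\le m})\big)\le\epsilon .
\]

We first replace $S$ by a process to which (\ref{eq:theta}) applies. The point mass at $S_0$ can be approximated in $L_1$ by $\pi(X_{-l},\ldots,X_l)$, where $\pi$ is a Lipschitz map into the probability vectors on the alphabet of $S$. Given $X$, draw the variables $S_t'$ independently from $\pi(X_{t-l},\ldots,X_{t+l})$. The process $S'$ is stationary and ergodic. We make $P(S_0'\ne S_0)$ smaller than $\epsilon/(2m+1)$, and so small that, by Fano's inequality, the entropy rate of $S'$ is less than $b$.

For $r\in\mathcal R$, put $v=\lceil r/\epsilon\rceil$, $s=r+2l$, $Z=(S_s',\ldots,S_{s+v-1}')$ and $\mathcal G=\sigma(S_t',t\le0)$. For each word $z$, the probability $P(Z=z\mid X)$ is a function of $v+2l$ distinct variables $X_t$ with $t\ge r+l$. Its Lipschitz constant is bounded independently of $z$ and $r$. If $f$ is bounded and $\mathcal G$-measurable, then $f$ and $Z$ are conditionally independent given $X$, and $E(f\mid X)$ depends only on $(X_t)_{t\le l}$. Hence (\ref{eq:theta}) yields
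\[
 E\,|P(Z=z\mid\mathcal G)-P(Z=z)|\le Cve^{-cr}.
\]
By the Shannon--McMillan theorem, there are sets $\mathcal Z$ of at most $e^{bv}$ words with $P(Z\notin\mathcal Z)\to0$ as $r\to\infty$. Thus, along $\mathcal R$,
\[
 \beta_r:=\frac12\sum_zE\,|P(Z=z\mid\mathcal G)-P(Z=z)|\le Cve^{bv-cr}+P(Z\notin\mathcal Z)\to0 .
\]
Fix $r\in\mathcal R$ such that $\beta_r\le\epsilon$ and $(v-2m)/(v+s+1)\ge1-2\epsilon$.

Take an independent stationary renewal process with equally likely spacings $v+s$ and $v+s+1$. Call the first $v$ sites of each renewal interval a block. Define $\tilde S$ by filling the blocks with independent copies of $Z$ and all other sites with a fixed letter. This is a function of an irreducible aperiodic finite Markov chain, and hence a B-process.

Fix $n$, condition on the renewal process, and go through the blocks meeting $[1-m,n+m]$ from left to right. On each block, couple the law of $Z$ maximally with the conditional law of $S'$, given its values up to the end of the preceding block. The resulting copies of $Z$ are independent, and each differs from the corresponding block of $S'$ with probability at most $\beta_r$. The window $[t-m,t+m]$ lies inside a block with probability at least $1-2\epsilon$. So, for every $1\le t\le n$, the processes $S$ and $\tilde S$ agree on this window with probability at least $1-4\epsilon$.

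Now take a new copy of $U$, independent of $(S,\tilde S)$. The law of $(U,S)$ is unchanged, so this pair defines a copy of $V$. The process $\tilde V_t=\Psi((U_{t+i},\tilde S_{t+i})_{|i|\le m})$ is a B-process, and $P(V_t\ne\tilde V_t)\le5\epsilon$ for $1\le t\le n$. Since $n$ was arbitrary, $\bar d(V,\tilde V)\le5\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:criterion}]
(a) Let $B_t$, $t\in\Z$, be independent Brownian motions, independent of $X$, and put
\[
 Z_{t,k}=X_t+B_t(\eps_k^2),\qquad k\ge1 .
\]
By a Borel injection, write $Z_{t,k}$ as a sequence of bits $z_{t,k,j}\in\FF_2$, $j\ge1$. For each triple $(t,k,j)$, let $m=2(3k+j)$, and take new independent uniform variables $u,u'\in\FF_2^m$ and $s\in\FF_2$. Store the \emph{share} $(u,s)$ at time $t-k$ and the share $(u',s')$ at time $t+k$, where
\[
 s'=s+\langle u,u'\rangle+z_{t,k,j}.
\]
Let $Y_i$ be the list of all shares stored at time $i$, coded as a real number. The process $(X,Y)$ is stationary, and $Z_{t,k}$ is a function of $Y_{t-k}$ and $Y_{t+k}$. Since $X_t=\lim_kZ_{t,k}$, the process $X$ is a functional of $Y$, and $\nu_k\le\|X_0-Z_{0,k}\|_2=\eps_k$.

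Let $A\in\sigma(Y_t,t\le-n)$ and $A'\in\sigma(Y_t,t\ge n)$, and condition on the whole array $Z$. Different pairs of shares are then independent. Each pair has the density $1+(-1)^{z_{t,k,j}+s+s'+\langle u,u'\rangle}$ with respect to the uniform law. So each single share is uniform, and by Parseval's identity the coefficient $\alpha$ between the two shares is at most $2^{-m/2}$. A pair has shares in both half-lines only if $k\ge n$ and $|t|\le k-n$. By Lemma~\ref{lem:alpha}, the conditional covariance of $1_A$ and $1_{A'}$ is bounded in absolute value by
\[
 \sum_{k\ge n}\sum_{j\ge1}2k\,2^{-3k-j}\le2^{-n}.
\]

As single shares are uniform, $P(A\mid Z)$ depends only on the $Z_{t,k}$ with $t+k\le-n$, and $P(A'\mid Z)$ only on those with $t-k\ge n$. In both cases $k<|t|$, and
\[
 Z_{t,k}=Z_{t,|t|}+\big(B_t(\eps_k^2)-B_t(\eps_{|t|}^2)\big).
\]
These Brownian increments are independent for different $t$, and independent of $(Z_{t,|t|})_{t\neq 0}$. By Lemma~\ref{lem:alpha}, $|\Cov(P(A\mid Z),P(A'\mid Z))|\le\alpha_n^\eps$. This proves (a).

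(b) Put $X_t'=E(X_t\mid Y_i,\ |i-t|\le|t|/2)$. The families $(X'_t)_{t\le-n}$ and $(X_t')_{t\ge n}$ depend on parts of $Y$ that are at least $n$ apart. After adding the independent noise, the coefficient $\alpha$ between them is still at most $\alpha_n(Y)$. Given $Y$, the families $(X_t+\eps_{|t|}G_t)_{|t|\ge n}$ and $(X'_t+\eps_{|t|}G_t)_{|t|\ge n}$ are Gaussian and differ by a translation. So their unconditional laws have total variation distance at most
\[
 \frac1{\sqrt{2\pi}}\,E\Big(\sum_{|t|\ge n}\frac{(X_t-X_t')^2}{\eps_{|t|}^2}\Big)^{1/2}
 \le\frac1{\sqrt\pi}\Big(\sum_{k\ge n}\frac{\nu_{[k/2]}^2}{\eps_k^2}\Big)^{1/2}.
\]
The covariance of two indicators changes by at most three times this distance, which proves (b).

For the last assertion, sufficiency follows from (a). Necessity follows from (b) with $\eps_k=\nu_{[k/2]}^{1/2}+2^{-k}$.
\end{proof}

\section{Auxiliary results}

We collect here the published results used above.

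\begin{lemma}\label{lem:alpha}{\rm \citep{bradley}}
If $f$ is $\mathcal A$-measurable and $g$ is $\mathcal B$-measurable, then $|\Cov(f,g)|\le4\|f\|_\infty\|g\|_\infty\,\alpha(\mathcal A,\mathcal B)$. In particular, $|\Cov(f,g)|\le\alpha(\mathcal A,\mathcal B)$ if both take values in $[0,1]$. If the $\sigma$-fields $\mathcal A_i\vee\mathcal B_i$, $i\ge1$, are independent, then
\[
 \alpha\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)\le\sum_i\alpha(\mathcal A_i,\mathcal B_i).
\]
\end{lemma}

\begin{lemma}\label{lem:selberg}{\rm (\citealp{selberg}; see \citealp[Chapter 4]{lubotzky})}
There is a constant $c>0$ such that, for every prime $p$ and every function $\varphi$ on $SL_2(\FF_p)$ with mean zero,
\[
 \|\varphi-R_{\mathsf A}\varphi\|_2^2+\|\varphi-R_{\mathsf B}\varphi\|_2^2\ge c\,\|\varphi\|_2^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:max}{\rm \citep{wiener}}
If $(e_t)$ is stationary and nonnegative, then $P(\sup_{n\ge1}n^{-1}\sum_{t=1}^ne_t>x)\le Ee_1/x$ for all $x>0$.
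\end{lemma}

A \emph{B-process} is a finite-valued functional of an i.i.d.\ sequence. For stationary processes with a common finite alphabet,
\[
 \bar d(V,\tilde V)=\lim_{n\to\infty}\ \inf\ \frac1n\sum_{t=1}^nP(V_t\ne\tilde V_t),
\]
where the infimum is taken over all couplings.

\begin{lemma}\label{lem:ornstein}{\rm \citep{ornstein74,shields}}
Functions of stationary irreducible aperiodic finite Markov chains are B-processes. Every $\bar d$-limit of B-processes is a B-process. If all finite-valued functionals of a stationary real-valued process are B-processes, then this process is a functional of an i.i.d.\ sequence.
\end{lemma}

\begin{lemma}\label{lem:austin}{\rm (\citealp{austin}, with the generator theorem of \citealp{krieger})}
Let $V$ be a finite-valued stationary ergodic process, and let $b>0$. There are finite-valued functionals $U$ and $S$ of $V$, independent of each other and possibly constant, such that $U$ is i.i.d., $S$ has entropy rate less than $b$, and $V$ is a functional of $(U,S)$.
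\end{lemma}

\begin{lemma}\label{lem:assoc}{\rm \citep{newman,bs}}
Let $X_1,\ldots,X_n$ be associated and square integrable. If $f$ and $g$ are Lipschitz in the $i$-th coordinate with constants $L_i(f)$ and $L_i(g)$, $1\le i\le n$, then
\[
 |\Cov(f(X_1,\ldots,X_n),g(X_1,\ldots,X_n))|\le\sum_{i,j}L_i(f)L_j(g)\,\Cov(X_i,X_j).
\]
\end{lemma}

\end{document}
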